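# On the Intermediate Efficiency of Power Divergence Tests Associated with Multinomial Distributions: a Proof by Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider power divergence tests for uniformity of a multinomial distribution whose number of cells grows with the sample size. Mirakhmedov (2022a) derived the $\alpha$-intermediate asymptotic efficiency of these tests from Cramér-type large deviation theorems, treating sparse, very sparse and dense models separately. We give one elementary, self-contained proof for all three models. It rests on the fact that the exponential moment of a convex symmetric statistic is log-convex in the sample size. The proof covers wider families of alternatives. We also show that the original statement for dense models needs an extra condition when the power parameter exceeds one, and we find the necessary and sufficient condition.

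## 1. Introduction

Let $n$ particles be thrown independently into $N$ cells with probabilities $p_1,\dots,p_N$, and let $\eta_1,\dots,\eta_N$ be the cell frequencies. Put $\lambda=\lambda_n=n/N$, and suppose that $N\to\infty$ and $n\lambda\to\infty$. We test $H_0:p_1=\dots=p_N=1/N$ against sequences of alternatives whose distance from $H_0$ is measured by

$$\varepsilon=\varepsilon(N)=\frac1N\sum_{l=1}^N(Np_l-1)^2 .$$

The $h$-test rejects $H_0$ for large values of the symmetric statistic $S_N^h=\sum_l h(\eta_l)$. The power divergence statistics (PDS) of Cressie and Read (1984) correspond to

$$h_d(u)=\frac{2u\,[(u/\lambda)^d-1]}{d(d+1)},\quad d>-1,\ d\ne0,\qquad h_0(u)=2u\log(u/\lambda),\tag{1.1}$$

with $h_d(0)=0$. The values $d=1,0,-1/2$ give the chi-square, log-likelihood ratio and Freeman–Tukey statistics.

The intermediate approach of Kallenberg (1983) to comparing tests lies between those of Pitman and Bahadur. In the version of Ivchenko and Mirakhmedov (1995), called $\alpha$-intermediate asymptotic efficiency, the critical value is placed at the asymptotic mean under the alternative. The test is then judged by

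$$e_N^\alpha(S_N^h)=-\log P_0\{S_N^h>NA_1(h)\},\qquad A_1(h)=\frac1N\sum_{l=1}^NEh(\xi(np_l)).\tag{1.2}$$

Here $P_0$ is the probability under $H_0$, and $\xi(\mu)$ is a Poisson variable with mean $\mu$. The main result of Mirakhmedov (2022a, Theorems 3.1–3.3) is the relation

$$\frac{e_N^\alpha(S_N^{h_d})}{n\lambda\varepsilon^2}=\frac14\,\rho^2(h_d,\lambda)\,(1+o(1)).\tag{1.3}$$

The correlation coefficient $\rho$ and the conditions on $\varepsilon$ are recalled in Section 2.

The difficulty in (1.3) is the dependence of the frequencies. They become independent if the number of particles is Poisson, but one must then return to exactly $n$ particles. The existing proof does this through large deviation theorems obtained by Fourier inversion and estimates of cumulants of growing order.

We return by convexity. For a convex function $F$, the expectation $a_m$ of $\exp\sum_lF(\eta_l)$ with $m$ particles is log-convex in $m$. Hence $a_m$ is at most its Poisson average, which gives the upper bound. The inequality $a_n\ge a_m^2/a_{2m-n}$ gives the matching lower bound. All that remains is a computation with one Poisson variable.

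Section 2 reviews earlier results. Section 3 states ours, and Section 4 discusses some consequences. The proofs are in Section 5. Two standard auxiliary assertions are proved in the Appendix, so no large deviation theorem is quoted.

## 2. Brief survey

Limits are taken as $n\to\infty$, possibly along a subsequence, and inequalities are meant for large $n$. We write $a\ll b$ for $a=o(b)$, $a\sim b$ for $a/b\to1$, and $a\asymp b$ if $a/b$ is bounded away from $0$ and $\infty$. The positive constants $c,C$ do not depend on $n$. Put

$$v=\min(1,\lambda),\qquad w=\max(1,\lambda),\qquad \xi=\xi(\lambda),\qquad A_0(h)=Eh(\xi),$$

so that $vw=\lambda$. For a function $h$, set $\Delta h(k)=h(k+1)-h(k)$, $\tau=\lambda^{-1}\operatorname{cov}(h(\xi),\xi)$ and

$$g(k)=h(k)-A_0(h)-\tau(k-\lambda),\qquad \sigma^2(h)=Eg^2(\xi),\qquad \rho(h,\lambda)=\operatorname{corr}\big(g(\xi),\,\xi^2-(2\lambda+1)\xi\big).\tag{2.1}$$

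Thus $\sigma(h)$ is the $L^2$ distance from $h(\xi)$ to the affine functions of $\xi$.

The family $\Im_{alt}$ of intermediate alternatives is defined by

$$\sqrt{n\lambda}\,\varepsilon\to\infty,\qquad w\varepsilon\to0,\qquad \max_l|np_l-\lambda|=o(w).\tag{2.2}$$

**Remark 2.1.** The first two conditions are (1.1) and (2.9) of Mirakhmedov (2022a). That paper also assumes $\max_l|Np_l-1|\to0$ when it introduces the alternatives. It assumes $\max_l|Np_l-1|=o(\lambda^{-1/2})$ in its formula (2.3), on which its proof of (1.3) relies. Either assumption implies our third condition.

With $d^*=\max(1,d)$, Theorems 3.1, 3.2 and 3.3 of Mirakhmedov (2022a) assert (1.3) in the following respective cases.

- **(A) Sparse models.** Here $\lambda$ has a finite positive limit, and one of the following holds: $d\le0$; or $d\ge1$ is an integer and $\varepsilon\ll n^{-d/(1+2d)}$; or $d>0$ is not an integer and $\varepsilon\ll\min(n^{-3/8},n^{-d^*/(1+2d^*)})$.
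- **(B) Very sparse models.** Here $\lambda\to0$, $n\lambda^3\to\infty$ and $\varepsilon\ll(n^{d^*}\lambda^{d^*-1})^{-1/(1+2d^*)}$. For non-integer $d>0$ it is also required that $\varepsilon\ll(n\lambda^{4/3})^{-3/8}$. (We read the power of $n$ as $n^{d^*}$ in both parts of that theorem, as in Section 4 of that paper.)
- **(C) Dense models.** Here $\lambda\to\infty$ and $\varepsilon\ll(n\lambda^2)^{-1/3}$.

These statements are deduced from the large deviation theorems of Ivchenko and Mirakhmedov (1995) and Mirakhmedov (2020); see also the updated version, Mirakhmedov (2022b). In the last two works, the moments of the statistic are written as Fourier integrals, and its cumulants are compared with those of a sum of independent variables.

Other methods have been used for particular statistics. Kallenberg (1985) studied the chi-square and likelihood ratio statistics in sufficiently dense models. Yu and Miao (2025) treated the chi-square statistic in dense models by martingale moderate deviations and an exponential inequality for U-statistics.

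The works closest to ours are Huang and Meyn (2013) and Gupta and Price (2022). They obtain error exponents of uniformity tests from moment generating functions, which they de-Poissonize by contour integration. Gupta and Price use Huber's device of continuing a quadratic function linearly, and we borrow it for $d>0$.

## 3. New results

For $d>0$ put

$$\kappa=(nvw^d\varepsilon)^{1/(1+d)},\qquad L=\max(3\lambda,\kappa),\qquad D=L\log(L/\lambda).\tag{3.1}$$

A single cell holding a large multiple of $L$ particles is enough to push the statistic above its critical value. Up to a constant factor, $D$ is minus the logarithm of the probability of such a cell.

**Theorem 3.1.** *Let the alternatives belong to $\Im_{alt}$. Then $\rho(h_d,\lambda)\ge c$ for each $d>-1$, and the following hold.*

*(i) If $-1<d\le0$, then (1.3) is valid.*

*(ii) If $d>0$ and $n\lambda\varepsilon^2\ll D$, then (1.3) is valid.*

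*(iii) If $d>0$ and $n\lambda\varepsilon^2\gg D$, then $e_N^\alpha(S_N^{h_d})=O(D)$, so (1.3) fails.*

**Corollary 3.1.** *Let $\lambda=O(1)$. Then (1.3) holds on all of $\Im_{alt}$ if $d\le0$. If $d>0$, it holds for the alternatives in $\Im_{alt}$ with $\varepsilon\ll(n\lambda)^{-d/(1+2d)}$.*

**Remark 3.1.** This contains (A), because $d/(1+2d)$ increases with $d$. It contains (B), because for $\lambda\le1$ and $d>0$

$$(n^{d^*}\lambda^{d^*-1})^{-1/(1+2d^*)}\le(n\lambda)^{-d^*/(1+2d^*)}\le(n\lambda)^{-d/(1+2d)}.$$

The condition $n\lambda^3\to\infty$ and the restrictions for non-integer $d$ are not needed.

**Corollary 3.2.** *Let $\lambda\to\infty$. If $-1<d\le1$, then (1.3) holds for all alternatives in $\Im_{alt}$ with $\varepsilon\ll(n\lambda^2)^{-1/3}$. If $d>1$, the same is true if and only if*

$$Q:=\frac{N^{(d-1)/3}}{\lambda^{d}(\log N)^{1+d}}=O(1).\tag{3.2}$$

**Remark 3.2.** Statement (C) is therefore false as printed when $d>1$ and $\lambda$ grows slowly. Corollary 3.2 proves it for exactly those models in which it is true. For a counterexample take $d=2$, $N$ even, $n=N\lfloor\log N\rfloor$ and $Np_l=1+(-1)^lN^{-3/16}$. Then $\varepsilon=N^{-3/8}\ll(n\lambda^2)^{-1/3}$. Relation (1.3) would give $e_N^\alpha\asymp N^{1/4}\log^2N$, whereas Theorem 3.1(iii) gives $e_N^\alpha=O(N^{5/24}\log^2N)$.

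## 4. Concluding remarks

**The tests with $d\le0$.** Theorem 3.1(i) confirms the expectation in Section 4 of Mirakhmedov (2022a) that, in very sparse models, (1.3) holds on all of $\Im_{alt}$ for $d\in(-1,0]$. The case $d=0$ also gives Theorem 3.5 of that paper, without gaps in the range of $\varepsilon$. Indeed, $\rho\to1$ if $\lambda\to0$ or $\lambda\to\infty$ (Remark 5.1). In sparse models the factor $\rho^2$ has to be kept.

**The chi-square test.** Let $d=1$, so that $\rho=1$, and put $\omega=n\lambda\varepsilon^2/\kappa=(n\lambda\varepsilon^3)^{1/2}$. If $\omega\to0$, part (ii) applies. If $\omega\ge c$, then $\kappa/\lambda=\omega/(\lambda\varepsilon)\to\infty$ and

$$n\lambda\varepsilon^2/D=3\omega/\log(\omega N^2/n).$$

So within $\Im_{alt}$ the left side of (1.3) tends to $1/4$ if $\varepsilon\ll\varepsilon^*$, and to $0$ if $\varepsilon\gg\varepsilon^*$, where

$$\varepsilon^*=(n\lambda)^{-1/3}\log^{2/3}(3+N^2/n).$$

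This recovers Theorem 3.4 of Mirakhmedov (2022a) on $\Im_{alt}$. It also closes the gaps listed after that theorem, apart from the boundary $\varepsilon\asymp\varepsilon^*$.

**Scope.** Our argument gives logarithmic asymptotics, which is all that (1.2) requires. It does not give the finer tail asymptotics of Cramér-type theorems. We do not discuss count statistics, which lie outside the PDS family.

## 5. Proofs

Lemmas 5.1 and 5.2 contain the large deviation argument. Lemmas 5.3 and 5.4 concern a single Poisson variable.

Throw particles one after another uniformly into the $N$ cells, and let $\eta_l(m)$ be the frequencies after $m$ throws. If $M$ is an independent Poisson variable with mean $n$, then the $\eta_l(M)$ are independent copies of $\xi$.

**Lemma 5.1.** *Let $F$ be convex on $\{0,1,2,\dots\}$, and let $a_m=E\exp\sum_lF(\eta_l(m))$. Then $\log a_m$ is convex in $m$, and $a_m\le Ea_{\xi(m)}$.*

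The first claim is a case of the theorem of Davenport and Pólya (1949) that binomial convolution preserves log-convexity. Here is a direct argument.

**Proof.** Condition on the first $m$ throws, and put

$$V=\exp\sum_lF(\eta_l(m)),\qquad r_l=\exp\Delta F(\eta_l(m)),\qquad \bar r=N^{-1}\sum_lr_l.$$

One more particle, falling in cell $i$, multiplies $V$ by $r_i$. Two more, falling in cells $i$ and $j$, multiply it by $r_ir_j$ if $i\ne j$, and by at least $r_i^2$ if $i=j$. Hence $a_m=EV$, $a_{m+1}=EV\bar r$ and $a_{m+2}\ge EV\bar r^2$. The Cauchy–Schwarz inequality gives $a_{m+1}^2\le a_ma_{m+2}$. In particular $(a_m)$ is convex, and the second claim is Jensen's inequality. ∎

**Lemma 5.2.** *Let $h$, which may depend on $n$, be convex and non-negative on $\{0,1,2,\dots\}$, with $\sigma=\sigma(h)\ge cv$. Let $v\sqrt N\ll y\ll v^2N$, and suppose that for every fixed $K\ge0$*

$$E\,h^j(\xi)\exp\{Kyh(\xi)/(Nv^2)\}=O(v^2),\qquad j=2,3.\tag{5.1}$$

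*Then $-\log P_0\{S_N^h>NA_0(h)+y\}\sim y^2/(2N\sigma^2)$.*

**Proof.** By (5.1), $\sigma\asymp v$. Put

$$x=\frac{y}{\sigma\sqrt N},\qquad t=\frac{x}{\sigma\sqrt N},\qquad s=\frac{x}{\sqrt n}.$$

Then $x\to\infty$, $t\asymp y/(Nv^2)\to0$, $s^2\lambda=t^2\sigma^2=x^2/N$ and $s\sqrt w=O(t)$. Fix $\theta\ge0$, and define $a_m$ as in Lemma 5.1 for the convex function $F=\theta tg$, with $g$ from (2.1). Since $S_N^g=S_N^h-NA_0(h)$ and $ty=x^2$, Assertion 2 with $Z=S_N^g/y$ and $b=x^2$ reduces the lemma to

$$\log a_n=\theta^2x^2/2+o(x^2).\tag{5.2}$$

*The Poisson sample.* For $|\beta|\le3$ let $W=\theta tg(\xi)+\beta s(\xi-\lambda)$. The two terms are centred and orthogonal, so $EW=0$ and $EW^2=(\theta^2+\beta^2)x^2/N$. We have $|e^W-1-W-W^2/2|\le\Psi(W)$, where $\Psi(z)=|z|^3e^{|z|}$.

By the Cauchy–Schwarz inequality, $A_0(h)\le Cv$ and $|\tau|\le Cv/\sqrt\lambda$. Hence

$$|W|\le C\max\{th(\xi),\ s|\xi-\lambda|,\ tv\}.$$

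Now (5.1) and Assertion 1(ii) give $E\Psi(W)=O(t^3v^2+s^3\lambda\sqrt w+t^3v^3)=o(x^2/N)$. Therefore, uniformly in $|\beta|\le3$,

$$E\,a_Me^{\beta s(M-n)}=(Ee^W)^N=\exp\{(\theta^2+\beta^2)x^2/2+o(x^2)\}.\tag{5.3}$$

*The upper bound.* An integer $m$ with $|m-n|\le2ns$ can be written as $ne^{\beta s}$ with $|\beta|\le3$. Tilting the law of $M$ by $e^{\beta sM}$ gives the Poisson law with mean $m$. Apply Lemma 5.1, and then (5.3) both for the given $\theta$ and for $\theta=0$. Uniformly in such $m$,

$$a_m\le Ea_{\xi(m)}=\frac{E\,a_Me^{\beta s(M-n)}}{E\,e^{\beta s(M-n)}}=\exp\{\theta^2x^2/2+o(x^2)\}.\tag{5.4}$$

*The lower bound.* Since $ns^2=x^2$, relation (5.3) with $\beta=\pm1$ and $\beta=0$ gives

$$E[a_M;\,|M-n|>ns]\le e^{-x^2}\sum_{\beta=\pm1}E\,a_Me^{\beta s(M-n)}=e^{-x^2/2+o(x^2)}\,Ea_M .$$

So some $m$ with $|m-n|\le ns$ satisfies $a_m\ge\frac12Ea_M=\exp\{\theta^2x^2/2+o(x^2)\}$. This $m$ is the midpoint of $n$ and $2m-n$, and (5.4) applies to $2m-n$. By log-convexity,

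$$a_n\ge a_m^2/a_{2m-n}\ge\exp\{\theta^2x^2/2+o(x^2)\}.$$

Together with (5.4) for $m=n$, this proves (5.2). ∎

We turn to the PDS. Neither (1.2) nor $\rho$ changes when $h$ is multiplied by a positive constant or an affine function is added to it, because $\sum\eta_l=\sum np_l=n$. Put

$$\psi(u)=u\,\frac{u^d-1}{d}\quad(\psi(u)=u\log u\text{ if }d=0),\qquad \varphi_d(u)=\psi(u)-u+1,$$

with $\psi(0)=0$. Then $\psi''(u)=(1+d)u^{d-1}>0$ and $\varphi_d(1)=\varphi_d'(1)=0$. We replace $h_d$ by

$$f(u)=\psi(u)\ \text{ if }\lambda<1,\qquad f(u)=\lambda\varphi_d(u/\lambda)\ \text{ if }\lambda\ge1 .$$

In both cases $f$ is convex and non-negative on the integers, and $f-w^{-d}\psi$ is affine. Write $\rho=\rho(f,\lambda)$ and $y=N(A_1(f)-A_0(f))$.

**Lemma 5.3.** *Under (2.2), $\rho\,\sigma(f)\asymp v$ and $y\sim n\varepsilon\rho\,\sigma(f)/\sqrt2$.*

**Proof.** Let $G(\mu)=E\psi(\xi(\mu))$. By Assertion 1(iii), $G''(\mu)=E\Delta^2\psi(\xi(\mu))$ and

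$$\rho\,\sigma(f)=w^{-d}\lambda G''(\lambda)/\sqrt2.\tag{5.5}$$

We have $\Delta^2\psi(k)>0$, and $\Delta^2\psi(k)\sim(1+d)k^{d-1}$ as $k\to\infty$. Also, $\xi(\mu)/\mu$ leaves a fixed neighbourhood of $1$ with probability exponentially small in $\mu$. Thus $G''(\mu)(1+\mu)^{1-d}$ is positive and continuous on $[0,\infty)$, and tends to $1+d$ at infinity.

Consequently $G''(\lambda)\asymp w^{d-1}$, which gives the first claim. It also follows that $G''(\mu)\sim G''(\lambda)$ whenever $\mu-\lambda=o(w)$. Since $\sum(np_l-\lambda)=0$, Taylor's formula gives

$$y=w^{-d}\sum_l\big(G(np_l)-G(\lambda)\big)\sim\tfrac12w^{-d}G''(\lambda)N\lambda^2\varepsilon,$$

which is the second claim. ∎

For $d\le0$ put $\bar f=f$. For $d>0$ let $\bar f=f$ on $[0,L]$, and continue it beyond $L$ along its tangent. Note that $L\ge2w$: this is clear for $\lambda\ge1$, while for $\lambda<1$ we have $\kappa^{1+d}=n\lambda\varepsilon\to\infty$. So $\bar f$ is convex, and $0\le\bar f\le f$ on the integers.

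**Lemma 5.4.** *For each fixed $j\ge1$, $Ef^j(\xi)=O(v^2)$. In cases (i) and (ii) of Theorem 3.1, moreover, for each fixed $K\ge0$*

$$E\,f^j(\xi)\exp\{Kw\varepsilon\bar f(\xi)\}=O(v^2).\tag{5.6}$$

**Proof.** Put $R=1$ if $d\le0$, and $R=1+(L/w)^d/\log(L/\lambda)$ if $d>0$. If $d\le0$ or $L=3\lambda$, then $R=O(1)$. Otherwise $L=\kappa$ and $w\varepsilon(R-1)=n\lambda\varepsilon^2/D$. So $w\varepsilon R\to0$ in cases (i) and (ii). This fact is not needed below when $K=0$, which gives the first claim in general.

*The case $\lambda\ge1$.* Let $I(u)=\lambda\varphi_0(u/\lambda)$. We claim that $\bar f\le CRI$. For $d\le0$ this holds because $(u^d-1)/d$ is non-decreasing in $d$. For $d>0$, the ratio

$$\frac{f'(u)}{I'(u)}=(1+d)\,\frac{(u/\lambda)^d-1}{d\log(u/\lambda)}$$

is positive and increasing, and is at most $CR$ at $u=L$. So $0\le\bar f'/I'\le CR$ for all $u>0$, and integration from $\lambda$ proves the claim.

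Comparing the two sides at $0$, $1$ and $\infty$ shows that $\varphi_d\le C(\varphi_0+\varphi_0^{1+|d|})$. Since $\lambda\ge1$, it follows that $f\le C(I+I^{1+|d|})$. The expectation in (5.6) is thus at most $CEe^{I(\xi)/2}$, which is bounded by Assertion 1(i).

*The case $\lambda<1$.* We claim that $\bar f(k)\le CRk\log(k/\lambda)$ for $k\ge2$. For $d\le0$ this follows from $\psi(k)\le k\log k$. For $d>0$, convexity gives $\bar f(k)\le k\bar f'(k)\le Ck\min(k,L)^d$. The function $u^d/\log(u/\lambda)$ is log-convex in $\log u$, so its maximum on $[2,L]$ is attained at an endpoint and is at most $CR$. This proves the claim.

Hence $\exp\{Kw\varepsilon\bar f(k)\}\le(k/\lambda)^{k/2}$ for $k\ge2$. Since $P\{\xi=k\}\le(e\lambda/k)^k$, the values $k\ge4$ contribute at most

$$\lambda^2\sum_{k\ge4}\psi^j(k)e^kk^{-k/2}=O(\lambda^2)$$

to (5.6). The values $k=2,3$ contribute $O(\lambda^2)$, because $\bar f(k)\le\psi(3)$ there. Finally, $f(0)=f(1)=0$. ∎

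**Proof of Theorem 3.1.** By Lemmas 5.3 and 5.4, $cv\le\rho\,\sigma(f)\le\sigma(f)\le Cv$. Hence $\rho\ge c$, $\sigma(f)\asymp v$, $y\asymp nv\varepsilon$, and

$$\frac{y}{v\sqrt N}\asymp\sqrt{n\lambda}\,\varepsilon\to\infty,\qquad \frac{y}{Nv^2}\asymp w\varepsilon\to0,\qquad \frac{y^2}{2N\sigma^2(f)}\sim\frac14n\lambda\varepsilon^2\rho^2.\tag{5.7}$$

*Proof of part* (i). By (5.6) and (5.7), Lemma 5.2 applies to $f$ and gives (1.3).

*Proof of part* (ii). First note that (2.2) alone implies

$$D\gg\log(nN).\tag{5.8}$$

Indeed, $n\varepsilon\ge\sqrt N$. If $\lambda\ge1$, then $n\ge N$ and $\kappa^{1+d}\ge\lambda^d\sqrt N\ge n^{\min(d,1/2)}$. If $\lambda<1$, then $n<N$, $\kappa\to\infty$ and $(\kappa/\lambda)^{1+d}\ge\sqrt N$.

Since $L\ge3\lambda$, we have $L\log(L/\lambda)-L\ge(1-1/\log3)D$. By Assertion 1(i), the union bound and (5.8),

$$P\{\xi>L\}\le e^{-cD},\qquad P_0\{\max_l\eta_l>L\}\le e^{-cD}.$$

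The first bound gives

$$E(f-\bar f)^2(\xi)\le\big(Ef^4(\xi)\,P\{\xi>L\}\big)^{1/2}=o(N^{-2}).$$

As $v\ge1/N$, it follows that $\sigma(\bar f)\sim\sigma(f)$ and $NA_1(f)=NA_0(\bar f)+y+o(1)$. By (5.6) and (5.7), Lemma 5.2 applies to $\bar f$ and gives

$$-\log P_0\{S_N^{\bar f}>NA_1(f)\}\sim\tfrac14n\lambda\varepsilon^2\rho^2 .$$

Replacing $S_N^{\bar f}$ by $S_N^f$ changes this probability by at most $e^{-cD}$. This is negligible, because $D\gg n\lambda\varepsilon^2$.

*Proof of part* (iii). This part is needed only for sharpness. We overload one cell, an idea used in the proof of Theorem 3.4(iii) of Mirakhmedov (2022a); see also Quine and Robinson (1985).

We have $f(u)\ge cu^{1+d}w^{-d}$ for $u\ge2w$, and $y\asymp\kappa^{1+d}w^{-d}$. So $k=\lceil C_1L\rceil$ satisfies $f(k)\ge3y$ for a large constant $C_1$. Also $k=O(D)=o(n\lambda\varepsilon^2)=o(n)$. From $\binom nk\ge(n/k)^k$ we get

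$$P_0\{\eta_1=k\}\ge(\lambda/k)^ke^{-2\lambda}\ge e^{-CD}.\tag{5.9}$$

If $\eta_1=k$ and $S_N^f\le NA_1(f)$, then $\sum_{l\ge2}(f(\eta_l)-A_0(f))\le-y$, because $A_0(f)\le y$. For independent Poisson frequencies, the last event has probability at most $\exp\{-y^2/(2NEf^2(\xi))\}$. This follows from the exponential Markov inequality and the bound $e^{-z}\le1-z+z^2/2$ for $z\ge0$.

Conditioning on $M=n$ increases a probability by a factor of at most $C\sqrt n$. Therefore

$$P_0\{\eta_1=k,\ S_N^f\le NA_1(f)\}\le C\sqrt n\,e^{-cn\lambda\varepsilon^2}.$$

By (5.8) and $n\lambda\varepsilon^2\gg D$, this is negligible compared with (5.9). So $P_0\{S_N^f>NA_1(f)\}\ge\frac12e^{-CD}$. ∎

**Proof of Corollaries 3.1 and 3.2.** For $d\le0$ use Theorem 3.1(i). For $d>0$ we have $D\ge\kappa$ and

$$(n\lambda\varepsilon^2/\kappa)^{1+d}=(nv)^dw\,\varepsilon^{1+2d}.\tag{5.10}$$

With Theorem 3.1(ii), this gives Corollary 3.1.

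For Corollary 3.2 write $\varepsilon=\delta(n\lambda^2)^{-1/3}$, where $N^{-1/6}\ll\delta\ll1$. Then (5.10) equals $\delta^{1+2d}N^{(d-1)/3}\lambda^{-d}$, which tends to zero if $\lambda\ge N^{1/3}$. If $\lambda<N^{1/3}$, then $(\kappa/\lambda)^{1+d}=N\varepsilon$ lies between $N^{1/6}$ and $N$. In that case $D\asymp\kappa\log N$ and

$$(n\lambda\varepsilon^2/D)^{1+d}\asymp\delta^{1+2d}Q.$$

So part (ii) applies whenever $Q=O(1)$, which is automatic for $0<d\le1$.

If $Q\to\infty$ along a subsequence, then $\lambda<N^{1/3}$ there. Take $\delta=1/\log Q$, realised by alternatives with $Np_l=1\pm a$ in $\lfloor N/2\rfloor$ cells each, for a suitable $a\to0$. They satisfy (2.2), and part (iii) shows that (1.3) fails. ∎

**Remark 5.1.** We have $(\rho\,\sigma(f))^2\le\sigma^2(f)\le\operatorname{Var}f(\xi)$, and the first term is given by (5.5). If $\lambda\to0$, both outer terms are asymptotic to $\psi^2(2)\lambda^2/2$. If $\lambda\to\infty$, both tend to $(1+d)^2/2$, since $f(\xi)$ has bounded moments and converges in law to $(1+d)\chi_1^2/2$. In either case $\rho\to1$.

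## Appendix

**Assertion 1.** *Let $I(u)=u\log(u/\lambda)-u+\lambda$ and $q(k)=k^2-(2\lambda+1)k+\lambda^2$.*

*(i) For $u\ge\lambda$, both $P\{\xi\ge u\}$ and $P_0\{\eta_1\ge u\}$ are at most $e^{-I(u)}$. Also $P\{I(\xi)>z\}\le2e^{-z}$ for $z\ge0$.*

*(ii) $E|\xi-\lambda|^3\exp\{|\xi-\lambda|/(2\sqrt w)\}\le C\lambda\sqrt w$.*

*(iii) If $F$ has polynomial growth, the second derivative of $\mu\mapsto EF(\xi(\mu))$ at $\lambda$ equals $E\Delta^2F(\xi)=\lambda^{-2}EF(\xi)q(\xi)$. In particular, $Eq(\xi)=E\xi q(\xi)=0$ and $Eq^2(\xi)=2\lambda^2$.*

**Proof.** (i) We have $E_0e^{z\eta_1}\le Ee^{z\xi}=\exp\{\lambda(e^z-1)\}$. Markov's inequality with $z=\log(u/\lambda)$ gives the first claim. It also gives $P\{\xi\le u\}\le e^{-I(u)}$ for $0\le u\le\lambda$. The second claim follows, since $I$ is monotone on each side of $\lambda$.

(ii) For $\lambda\ge1$ use $E\exp\{\pm(\xi-\lambda)/\sqrt\lambda\}\le e$. For $\lambda<1$ the expectation is at most $2\lambda^3+\lambda\sum_{k\ge1}k^3e^{k/2}/k!$.

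(iii) Differentiate the Poisson series term by term, and use $E\xi F(\xi)=\lambda EF(\xi+1)$. Then take $F(k)=1$, $k$ and $q(k)$. ∎

The next assertion is a special case of the Gärtner–Ellis argument; see Dembo and Zeitouni (1998).

**Assertion 2.** *Let $b=b_n\to\infty$, and let the random variables $Z=Z_n$ satisfy $\log Ee^{\theta bZ}\sim\theta^2b/2$ for every $\theta>0$. Then $-\log P\{Z>1\}\sim b/2$.*

**Proof.** Markov's inequality with $\theta=1$ gives $P\{Z>1\}\le e^{-b/2+o(b)}$. For $\delta>0$ and $\theta=1+\delta$,

$$E[e^{\theta bZ};\,|Z-\theta|\ge\delta]\le e^{-\delta^2b}\sum_\pm Ee^{\theta bZ\pm\delta b(Z-\theta)}=e^{-\delta^2b/2+o(b)}\,Ee^{\theta bZ}.$$

On the complementary event, $1<Z<\theta+\delta$. Hence $e^{\theta(\theta+\delta)b}P\{Z>1\}\ge\frac12Ee^{\theta bZ}$, and so

$$\liminf b^{-1}\log P\{Z>1\}\ge-\theta^2/2-\theta\delta.$$

Now let $\delta\to0$. ∎
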